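# Provable Intractability of Approximating the Optimal Throughput with Heterogeneously Delayed Network-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed scheduling in a wireless network whose transmitters learn each other's queue lengths and channel states after heterogeneous delays. The known throughput optimal policies for this setting search over exponentially large tables. Narasimha, Kuri and Sunny proposed two polynomial-time policies that came within 1.1% of the optimum wherever they could compute it. We study whether such accuracy can be guaranteed. Our lower bounds hold when all links interfere, every delay between links is 1, 2 or 3 slots, and each link has its own Markov channel with at most four states.

We show that approximating the optimal saturated throughput within a factor of 0.91 is NEXP-hard under quasi-polynomial-time reductions. Consequently, with no unproven assumption, there is a $c>0$ such that no deterministic algorithm does so in time $\exp(2^{(\log L)^c})$, where $L$ is the number of links. Under the Impagliazzo–Wigderson circuit hypothesis, policies that support 91% of the throughput region need per-slot decision circuits of this size in the worst case, even with unlimited backlog, memory and precomputation. Some hypothesis is unavoidable here, since polynomial-size circuits suffice if NEXP ⊆ P/poly.

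## I. Introduction

A wireless scheduler must decide which links transmit in each slot, in the face of fading and interference. With current global information, the Max-Weight rule is throughput optimal [3]. In practice, the queue lengths and channel states of other links, together called network-state information (NSI), arrive late. Ying and Shakkottai [4] treated the case in which all delays are equal.

Reddy et al. [2] allowed heterogeneous delays, under which different transmitters hold different views of the network. They described a throughput region and gave a policy, called the $R$ policy in [1], that supports its interior. Narasimha, Kuri and Sunny [1] observed that the search performed by this policy is doubly exponential in the number of links. Their $H$ policy shortens the search, which nevertheless stays doubly exponential. They therefore designed two polynomial-time policies, LC-ELDR and LC-ERDMC, which eliminate one contending link per round. These were nearly optimal in experiments on small networks with complete interference, and the authors asked whether some elimination rule is optimal. They gave no worst-case guarantee and no lower bound.

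The closest lower bound that we know is due to Shah, Tse and Tsitsiklis [6]. Under complexity assumptions, it rules out having high throughput, low delay and low complexity together. It relies on the difficulty of the interference constraints. It also needs the delay requirement, because the linear-complexity policy of Tassiulas [5] is throughput optimal in that setting.

Papadimitriou and Tsitsiklis [7] proved that optimal control of multiclass queueing networks is EXP-complete. Decentralized Markov decision processes [8] and dependency stochastic satisfiability [9] are NEXP-complete, and multi-prover games make the capacity region of a general multiple-access channel NP-hard to compute [10]. In these problems the reduction is free to design the dynamics or the payoff. Here the channels are independent and uncontrolled, and the payoff is fixed: a link earns its rate if it transmits alone.

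### A. Our Contributions

All our results concern complete interference, perfect collisions, delays of at most three slots, and link-dependent channels with at most four states.

1. We show that approximating the optimal saturated throughput within any factor above $\frac45e^{1/8}=0.9065\ldots$ is NEXP-hard under quasi-polynomial-time reductions (Theorem 1). This unconditionally excludes deterministic polynomial and quasi-polynomial time (Corollary 1).

2. Under a standard circuit hypothesis, we show that fast policies cannot always support such a fraction of the throughput region, however large their backlogs (Theorem 2). This covers LC-ELDR, LC-ERDMC and every other elimination rule with small decision circuits.

3. We show that an unconditional version of Theorem 2 would prove NEXP ⊄ P/poly (Proposition 1).

The proof starts from the theorem MIP = NEXP [11] and faces three obstacles. First, transmitters cannot be sent arbitrarily correlated questions, since each sees a subset of independent channels. Two provers with fully independent questions capture only AM [12]. Second, the transmitters can agree to ignore a channel, losing only that link's throughput. Third, the identity of a link encodes only $\log L$ bits.

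We borrow several ideas to overcome these obstacles: multilinear extensions [11], comparison of two competing claims [13], repetition padded with dummy rounds [14], randomness extraction by modular sums [15], proof composition [16], and graphs indexed by transcripts [17].

## II. System Model

We use the model of [1], [2]. Logarithms are to base 2.

### A. Network and Interference Model

There are $L$ links. The rate $C_l[t]$ of link $l$ is a stationary, irreducible, aperiodic Markov chain on a finite set of nonnegative integers. The chains are independent. They may differ from link to link, as permitted by a footnote in Sec. II-A of [1]. The service $S_l[t]$ equals $C_l[t]$ if $l$ is the only link that transmits in slot $t$, and is zero otherwise.

### B. Traffic Model and Queue Dynamics

Arrivals $A_l[t]$ are bounded, i.i.d. over time, and independent of the channels. Our results hold whichever such process is attached to each mean vector. Queues start empty and obey
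$$Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+ .$$

### C. Information Model

In slot $t$, link $l$ knows $C_m[t']$ and $Q_m[t']$ for all $m$ and all $t'\le t-\tau_l(m)$, where $\tau_l(l)=0$. It receives no other feedback. The largest delay is $\tau_{max}$. A *policy* makes each link's decision an arbitrary function of this NSI, the time, and an independent random seed shared by all links.

Let $\mathcal N$ be the class of networks in which $\tau_l(m)\in\{1,2,3\}$ for $l\ne m$, every channel has at most four states, and all rates and transition probabilities are rationals of at most $L$ bits.

### D. Performance Metrics

Let $\mathbf f=(f_l)$ be a collection of deterministic rules. The rule $f_l$ may use the channel states of each link $m$ with ages from $\tau_l(m)$ to $\max_h\tau_h(m)$. Let $x(\mathbf f)$ be the resulting vector of mean service rates.

The throughput region $\Lambda$ of [1] is the convex hull of the vectors $x(\mathbf f)$. In [1] the hull is taken separately for each value of the oldest states. This gives the same set, because all links know those states. The *optimal saturated throughput* is $S^*=\max_{\lambda\in\Lambda}\sum_l\lambda_l$.

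A policy *stabilizes* an arrival vector if $Q_l[t]/t\to0$ in probability for every $l$. Positive recurrence implies this property.

A policy has *online complexity* at most $Z$ if the following holds for every slot $t$ and every link. Fix arbitrarily the seed, all queue lengths, and all channel states up to slot $t-\tau_{max}$. Then the decision, as a function of the remaining channel states that the link knows, has a Boolean circuit with at most $Z$ gates. Finding this circuit is free, so precomputation, memory and arithmetic on large queue lengths are not charged.

## III. Limits on Near-Optimal Scheduling

Put $\alpha_0=\frac45e^{1/8}$ and fix $\alpha\in(\alpha_0,1)$, for example $\alpha=0.91$.

**Theorem 1.** *For every language in NEXP there is a deterministic algorithm that, in time $2^{\mathrm{polylog}\,n}$, maps each input of sufficiently large length $n$ to a network in $\mathcal N$ and a number $S_0>0$ with the following properties.*

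* *If the input is in the language, then $S^*\ge S_0$.*
* *Otherwise, under every policy, the expected total service in every slot is less than $\alpha S_0$. In particular, $S^*<\alpha S_0$.*

The second case includes policies that use queue lengths to signal to one another.

**Corollary 1.** *There is a $c>0$ such that no deterministic algorithm with running time $O(\exp(2^{(\log L)^c}))$ outputs a number in $[\alpha S^*,S^*]$ for every network in $\mathcal N$.*

A scheduler need not know $S^*$, so policies require a separate statement. Let $Z_\alpha(L)$ be the least $Z$ such that, for every network in $\mathcal N$ with at most $L$ links and every $\lambda\in\Lambda$, some policy of online complexity at most $Z$ stabilizes $\alpha\lambda$. The policy may depend on the network and on $\lambda$.

The *Impagliazzo–Wigderson hypothesis* [21] states that some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$.

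**Theorem 2.** *(i) If $Z_\alpha(L)\le2^{\mathrm{polylog}\,L}$, then every language in NEXP has a Merlin–Arthur proof system that runs in time $2^{\mathrm{polylog}\,n}$.*

*(ii) Under the Impagliazzo–Wigderson hypothesis, there is a $c>0$ such that $Z_\alpha(L)>\exp(2^{(\log L)^c})$ for infinitely many $L$.*

We prove these three results in Appendix F, using Secs. IV and V. The next result is proved in Appendix G.

**Proposition 1.** *We have $Z_\alpha(L)\le 2^{O(L)}$. If NEXP ⊆ P/poly, then $Z_\alpha(L)\le\mathrm{poly}(L)$.*

*Remark.* LC-ELDR and LC-ERDMC have polynomial online complexity on $\mathcal N$. Once the queue lengths are fixed, they compare only $O(L)$ possible numbers, whose order can be built into the circuit.

*Remark.* If all delays are equal, the thresholds of the $R$ and $H$ policies depend only on the fixed data. With four-state channels, these policies then have constant online complexity. The lower bound in Theorem 2 is therefore caused by heterogeneity.

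## IV. Tests with Independent Sources

We first encode a language in an abstract coordination problem. Fix a small constant $\delta\le1/128$ that is a power of $1/2$.

### A. Definitions

A *test* has three ingredients.

* **Sources.** Source $j$ has a prime $p_j$ and a weight $w_j>0$. Its value $u_j\subseteq\mathbb F_{p_j}$ contains each element independently with probability $\delta$. The sources are independent, and $u=(u_j)$.
* **Transcripts.** These are binary strings of a common length. A transcript $T$ names a set $J(T)$ of sources of total weight 1, and a *claim* $c_j(T)\in\mathbb F_{p_j}$ for each $j\in J(T)$. Its *score* is
$$h(T,u)=\sum_{j\in J(T)}w_j\,\mathbf 1\{c_j(T)\in u_j\}.$$
* **Checkers.** Each checker $s\in\{1,\dots,K\}$ has a finite set of answers and reads an answer $a_s(T)$ from each transcript. Each answer $a$ has a *view* $V(s,a)$, which is a set of sources.

A test is *plain* if the weights are equal, every transcript names all the sources, and $V(s,a)$ does not depend on $a$.

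A *strategy* $g$ consists of Boolean functions $g_{s,a}$ of the sources in $V(s,a)$. The *list* of checker $s$ is $G_s(u)=\{a:g_{s,a}(u)=1\}$. A transcript $T$ *matches* at $u$ if $G_s(u)=\{a_s(T)\}$ for every $s$. Let $\mathrm{err}(g)$ be the probability that no transcript matches. Let $\mathrm{val}(g)$ be the expected largest score of a matching transcript, counting zero if there is none.

A test is *complete* if, for some strategy, there is a matching transcript $T(u)$ at every $u$, and its score is 1 whenever all the $u_j$ are nonempty. It is *$(\beta,\gamma)$-sound* if $\mathrm{err}(g)\le\gamma$ implies $\mathrm{val}(g)\le\beta$.

The network will need a stronger form of soundness. Define
$$\mathrm{right}(T,u)=\frac1K\sum_s\mathbf 1\{a_s(T)\in G_s(u)\},\qquad \mathrm{wrong}(T,u)=\frac1K\sum_s\big|G_s(u)\setminus\{a_s(T)\}\big|.$$
Let $U_\beta(g)$ be the set of $u$ at which some transcript $T$ satisfies
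$$\mathrm{right}(T,u)-\mathrm{wrong}(T,u)\ge\delta\quad\text{and}\quad h(T,u)\ge\beta.$$
The test is *robustly $\beta$-sound* if $\Pr[U_\beta(g)]\le\delta$ for every $g$.

### B. Simulating Access to a Table

A *reader* maps a coin string $\omega\in\{0,1\}^r$ to addresses $z^1(\omega),\dots,z^q(\omega)\in\{0,1\}^\ell$. For a table $\pi:\{0,1\}^\ell\to\{0,1\}$, let $\pi[\omega]$ be the string of the $q$ bits at these addresses. The next lemma forces the checkers to act as if they were reading a fixed table with fair coins, even if they ignore most of the sources.

**Lemma 1.** *For every reader and every integer $m\ge\max(r,q,\ell,1/\delta)$, there is an explicit plain test with the following properties.*

*(a) Its numbers of sources and checkers, and its transcript and answer lengths, are $\mathrm{poly}(m)$. Its primes lie in $[m^2,2m^2]$. Each source $j$ has a claim checker that reads $c_j$ and has view $\{j\}$. The other checkers are divided into runs. A transcript assigns to run $e$ a coin string $\omega_e$, determined by the claims, and a string $b_e\in\{0,1\}^q$, determined by the claims and the answers of that run.*

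*(b) Let claim checker $j$ answer $\min u_j$, or 0 if $u_j$ is empty. For any tables $(\pi_e)$, the checkers of each run $e$ have a strategy depending only on $\pi_e$ such that, at every $u$, a transcript with $b_e=\pi_e[\omega_e]$ for all $e$ matches.*

*(c) Fix any strategies for the claim checkers. Let $c_j(u_j)$ be the answer of claim checker $j$ if its list is a singleton, and 0 otherwise. Call run $e$ consistent at $u$ if some transcript $T$ with these claims has $G_s(u)=\{a_s(T)\}$ for all checkers $s$ of the run. Suppose that the average over $j$ of $\Pr[c_j(u_j)\in u_j]$ is at least $3\delta$. Then all but a $\delta$ fraction of the runs are good, in the following sense. The string $\omega_e$ computed from these claims is within total variation distance $1/m$ of uniform. Moreover, for every strategy of the run's checkers there is a table $\pi$ with*
$$\Pr\big[\text{run }e\text{ is consistent and }b_e=\pi[\omega_e]\big]\ge1-3\Pr[\text{run }e\text{ is not consistent}].$$

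We prove this lemma in Appendix A.

### C. Amplification

Let $\mathcal G$ be a test with $K$ checkers, and let $W\ge K^2$ be prime. The test $\mathcal G^W$ has $W$ independent copies of the sources, indexed by $i\in\mathbb F_W$, with all weights divided by $W$. Its transcripts are the $W$-tuples of transcripts of $\mathcal G$, and its score is the average of their scores.

Fix a map $\psi:\mathbb F_W\to\{1,\dots,K,\perp\}$ that takes each value in $\{1,\dots,K\}$ exactly $\lfloor\sqrt W\rfloor$ times. Each pair $(k,k')\in\mathbb F_W^2$ gives a checker $\sigma$ of $\mathcal G^W$, with $\sigma_i=\psi(k+k'i)$. For every $i$ with $\sigma_i\ne\perp$, it reads the answer of checker $\sigma_i$ in copy $i$. The view of an answer tuple is the union of the views of its components.

**Lemma 2.** *If $\mathcal G$ is plain, or complete, then so is $\mathcal G^W$. There is a constant $C_\delta$ such that, if $\mathcal G$ is $(\beta,\gamma)$-sound with $0<\gamma\le1$ and $W\ge C_\delta K^4/\gamma^2$, then $\mathcal G^W$ is robustly $(\beta+\delta)$-sound.*

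We prove this lemma in Appendix B. It matters that $\mathcal G^W$ has only $W^2$ checkers, whereas ordinary parallel repetition would create exponentially many.

### D. A Short Test for NEXP

We apply the two lemmas twice. The first application gives a robust test with transcripts of polynomial length. The second treats such a transcript as a table, which reduces the length to polylogarithmic.

**Proposition 2.** *Fix a language in NEXP. Given an input of sufficiently large length $n$, one can write out in time $2^{\mathrm{polylog}\,n}$ a test that is complete if the input is in the language and robustly $(\frac12+5\delta)$-sound otherwise. It has $\mathrm{poly}(n)$ sources, with $\log^2n\le p_j\le\mathrm{poly}(n)$ and $w_j\le\delta$, and it has $K\ge1/\delta$ checkers.*

We prove this proposition in Appendix C.

## V. From a Test to a Collision Channel

Take the test of Proposition 2 and put $M=1/\delta$. In this section and its appendices, $O(\delta)$ hides only absolute constants.

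### A. Links and Channels

The network has three kinds of links:

* a *source link* $(j,c)$ for each source $j$ and each $c\in\mathbb F_{p_j}$, with parameter $\eta_{(j,c)}=w_j/4$;
* an *answer link* $(s,a)$ for each checker $s$ and each of its answers $a$, with parameter $\eta_{(s,a)}=1/(8K)$;
* $M$ *steady links* for each transcript.

Source links and answer links are called *bursty*. For a set of bursty links, $\eta(\cdot)$ denotes the sum of their parameters. Each transcript determines the set
$$B(T)=\{(j,c_j(T)):j\in J(T)\}\cup\{(s,a_s(T)):1\le s\le K\},$$
and $\eta(B(T))=3/8$.

A steady link has the rates 0 and $M$. It always moves from $M$ to 0, and it moves from 0 to $M$ with probability $1-\delta$.

A bursty link has the states *warn* (rate 0), *rest* (rate 1), *ready* (rate 2) and *burst* (rate $4M$). In each slot it draws independent bits $\xi_l[t]$ and $\chi_l[t]$, with $\Pr[\xi_l[t]=1]=\eta_l$. For source links, $\Pr[\chi_l[t]=1]=\delta$. For answer links, $\chi_l[t]=1$ always, and the rest state is omitted. The state in slot $t$ is:

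1. burst, if the previous state was warn;
2. warn, if the previous state was ready and $\xi_l[t]=1$;
3. in every other case, ready if $\chi_l[t]=1$ and rest if $\chi_l[t]=0$.

All these chains are irreducible and aperiodic. A large rate is always preceded by rate zero, which limits what a link can learn from its own queue.

### B. Structure of the Delays

Table I gives the delays. All delays between distinct links that it does not list equal 3. For large $n$, the network belongs to $\mathcal N$.

**Table I. Delays in the constructed network**

| Observer | Delay 1 | Delay 2 |
|---|---|---|
| Steady link of $T$ | other steady links, and $B(T)$ | source links outside $B(T)$ |
| Source link | none | other source links |
| Answer link $(s,a)$ | none | links $(j,c)$ with $j\in V(s,a)$ |

### C. Throughput

In the intended schedule, the links agree on a transcript $T$. The links of $B(T)$ transmit when they burst, and a steady link of $T$ fills the remaining slots. If the participating bursty links have total parameter $x$, the throughput is about $MF(x)$, where
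$$F(x)=(1+4x)e^{-x}.$$

*Example 1.* Full participation gives $F(3/8)\approx1.718$. Giving up all the answer links, or half of the source weight, gives $F(1/4)\approx1.558$. Giving up the steady links leaves at most about $4/e\approx1.472$. The constant $\alpha_0$ is $F(1/4)/F(3/8)$.

The next two lemmas make these estimates rigorous. They are proved in Appendices D and E.

**Lemma 3.** *If the test is complete and $n$ is large, then $S^*\ge M(F(3/8)-O(\delta))$.*

**Lemma 4.** *For every policy and every slot $t$, there is a strategy $g$ with*
$$\mathbb E\sum_lS_l[t]\le M\Big(F(1/4)+\Pr[U_{1/2+5\delta}(g)]+O(\delta)\Big).$$
*If the policy has online complexity at most $Z$, then $g$ can be chosen so that each $g_{s,a}$ has a circuit of size $Z+O(L)$.*

## VI. Conclusion

Delays of one to three slots on a single collision channel are enough to encode nondeterministic exponential time, with a throughput gap of more than 9%. This does not conflict with the measurements in [1], which concern small networks with identical channels. It shows that, with link-dependent channels and under the hypothesis of Theorem 2(ii), no fast policy can turn that accuracy into a guarantee.

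Our burst probabilities tend to zero as the network grows, so the case of one fixed channel law shared by all links is not covered. We also do not claim that the constant $\alpha_0$ is the best possible.

## Appendix A: Proof of Lemma 1

**Construction.** Choose primes $p\in[m^2,2m^2]$ and $D\in[m^{10},2m^{10}]$. There are $D$ sources, indexed by $\mathbb F_D$, each with prime $p$ and weight $1/D$. Put $d=r+\ell$.

There is a run for each $e=(e_1,e_2)\in\mathbb F_D^2$. It splits the sources into $d$ classes, placing $j$ in class $((e_1+e_2j)\bmod D)\bmod d$. Add the claims in each class modulo $p$. The parities of the first $r$ sums form $\omega_e$. Call the other sums $y_1,\dots,y_\ell$.

A transcript consists of all the claims and, for each run, a string $b\in\{0,1\}^q$, affine functions $P_{i,k}:\mathbb F_p\to\mathbb F_p$ for $i\le q$ and $k\le\ell$, and an element $o\in\mathbb F_p$. With $z^i=z^i(\omega_e)$, these must satisfy
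$$P_{i,1}(z^i_1)=b_i,\qquad P_{i,k+1}(z^i_{k+1})=P_{i,k}(y_k)\quad(k<\ell),\qquad P_{i,\ell}(y_\ell)=o.\tag{1}$$

The run has $\ell+1$ checkers. Checker $k\le\ell$ reads $(P_{i,k})_{i\le q}$. It sees the first $r$ classes and the classes of $y_1,\dots,y_{k-1}$. The last checker reads $o$ and sees only the classes of $y_1,\dots,y_\ell$. Adding the claim checkers gives (a).

**Part (b).** Let $\tilde\pi$ be the multilinear extension of $\pi_e$ over $\mathbb F_p$. Use
$$P_{i,k}(x)=\tilde\pi(y_1,\dots,y_{k-1},x,z^i_{k+1},\dots,z^i_\ell),\qquad o=\tilde\pi(y).$$
These answers respect the views and satisfy (1) with $b=\pi_e[\omega_e]$.

**Part (c): the coins.** Call source $j$ *live* if $\Pr[c_j(u_j)\in u_j]\ge2\delta$. By hypothesis, at least $\delta D$ sources are live.

A fixed element belongs to $u_j$ with probability $\delta$, so a live claim differs from every constant with probability at least $\delta$. Two independent copies of it therefore differ with probability at least $\delta$. Since $1-\cos(2\pi/p)\ge8/p^2$, every nontrivial Fourier coefficient of its law has squared modulus at most $1-8\delta/p^2$.

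In a uniformly random run, the sources are assigned to classes pairwise independently. Each class receives at least $\delta D/(2d)$ live sources in expectation. By Chebyshev's inequality, in all but a fraction $8d^2/(\delta D)\le\delta$ of the runs, every class has at least $\delta D/(4d)\ge p^3/\delta$ live sources. We show that these runs are good.

In such a run the class sums are independent, and their nontrivial Fourier coefficients have modulus at most $e^{-4p}\le p^{-2}$. Each sum thus takes each value with probability within $p^{-2}$ of $1/p$. Hence $\omega_e$ is within distance $r/p\le1/m$ of uniform, and each $y_k$ takes each value with probability at most $2/p$.

**Part (c): the table.** Write $u=(X,Y)$, where $X$ comprises the first $r$ classes. Call a value of $X$ *safe* if, given that value, the run is inconsistent with probability at most $1/3$. A safe value determines $\omega_e$, the functions $P_{i,1}$, and hence $b$.

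Suppose that safe values $X,X'$, possibly equal, have queries $i,i'$ with the same address but $b_i\ne b'_{i'}$. With probability at least $1/3$ over $Y$, the run is consistent at both $(X,Y)$ and $(X',Y)$. The two points then have the same $y$ and the same $o$.

We have $P_{i,1}\ne P'_{i',1}$. By (1), if the two functions at step $k<\ell$ differ at $y_k$, then the two functions at step $k+1$ are distinct. The two functions at step $\ell$ agree at $y_\ell$. So at some step $k$ the two functions are distinct but agree at $y_k$.

The functions at step $k$ do not depend on the class of $y_k$, and distinct affine functions agree in at most one point. This event therefore has probability at most $2\ell/p<1/3$, a contradiction.

Thus one table $\pi$ satisfies $b=\pi[\omega_e]$ for every safe $X$. Let $f(X)$ be the conditional probability of inconsistency. The probability that $X$ is unsafe or the run is inconsistent equals
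$$\mathbb E\big[\mathbf 1\{f>1/3\}+f\,\mathbf 1\{f\le1/3\}\big]\le3\,\mathbb Ef.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Plainness is immediate. For completeness, list a tuple exactly when each of its components is listed in its own copy.

We turn to soundness. In this appendix, $O(\cdot)$ hides constants that depend only on $\delta$. If $Y_1,\dots,Y_W$ are pairwise independent and $E$ is an event, then
$$\sum_i\mathbb E\big(\Pr[E\mid Y_i]-\Pr[E]\big)^2\le1.\tag{2}$$
This is Bessel's inequality, because mean-zero functions of different $Y_i$ are orthogonal. For a uniform checker $\sigma$, the coordinates $\sigma_i$ are pairwise independent, and $\theta:=\Pr[\sigma_i\ne\perp]\le K/\sqrt W$.

Suppose that a strategy $g$ has $\Pr[U_{\beta+\delta}(g)]>\delta$. For each $u=(u^i)$ in this set, choose a witnessing transcript $T(u)=(T^i(u))$. Put $\varepsilon=\delta/4$ and $\Gamma=4/\varepsilon$. By the pigeonhole principle, there are a multiple $\kappa\in(0,1)$ of $\varepsilon$ and a subset $U$ of probability at least $\delta^2/4$ on which
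$$\mathrm{right}(T(u),u)\ge\kappa+\varepsilon,\qquad\mathrm{wrong}(T(u),u)\le\kappa-\varepsilon.$$

Define
$$\phi_{i,s,a}(u)=\Pr_\sigma\big[\text{some tuple in }G_\sigma(u)\text{ has }i\text{th component }a\;\big|\;\sigma_i=s\big].$$
Define $\phi'_{i,s,a}$ in the same way, adding $|G_\sigma(u)|\le\Gamma$ to the event. Then $\phi'\le\phi$ and $\sum_a\phi'_{i,s,a}\le\Gamma$.

Let $\nu_{i,s,a}(x)$ and $\nu'_{i,s,a}(x)$ be the means of these two functions given $u^i=x$. The function $\nu_{i,s,a}$ depends only on the sources in $V(s,a)$. Hence
$$g^i_{s,a}(x)=\mathbf 1\{\nu_{i,s,a}(x)\ge\kappa\}$$
defines a strategy $g^i$ for $\mathcal G$. We show that these strategies violate soundness on average.

**Step 1: conditioning on $\sigma_i$.** Fix $u\in U$. At most a fraction $1/\Gamma=\varepsilon/4$ of the lists have more than $\Gamma$ elements. So, with probability at least $\kappa+3\varepsilon/4$ over $\sigma$, the list contains the right tuple and has size at most $\Gamma$. With probability at most $\kappa-\varepsilon$, it contains a wrong tuple.

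By (2), conditioning on $\sigma_i=s$ changes one of these probabilities by more than $\varepsilon/4$ for only $O(\sqrt W)$ pairs $(i,s)$. Hence, for all but $O(\sqrt W)$ indices $i$, the following holds for every $s$, with $a^*=a_s(T^i(u))$:
$$\phi'_{i,s,a^*}(u)\ge\kappa+\varepsilon/2,\qquad\phi_{i,s,a}(u)\le\kappa-\varepsilon/2\quad\text{for all }a\ne a^*.\tag{3}$$

**Step 2: averaging out the other copies.** Fix $i$, $s$ and $u^i=x$, and let the other copies have their product law. We claim that
$$\mathrm{Var}\,\phi_{i,s,a}\le\theta\,\nu_{i,s,a}(x),\qquad\mathrm{Var}\,\phi'_{i,s,a}\le\theta\,\nu'_{i,s,a}(x).\tag{4}$$

Each of the two functions is an average, over $\sigma$ with $\sigma_i=s$, of indicators $f_\sigma$ that depend only on the copies $k$ with $\sigma_k\ne\perp$. Take the orthogonal Hoeffding (Efron–Stein) decomposition $f_\sigma=\sum_If_\sigma^I$ over sets $I$ of copies other than $i$. For nonempty $I$, the term $f^I_\sigma$ vanishes unless $\sigma_k\ne\perp$ for all $k\in I$. By pairwise independence, this event has conditional probability at most $\theta$. The Cauchy–Schwarz inequality gives
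$$\|\mathbb E_\sigma f^I_\sigma\|_2^2\le\theta\,\mathbb E_\sigma\|f^I_\sigma\|_2^2.$$
Summing over nonempty $I$ proves (4).

By Chebyshev's inequality and $\sum_a\nu'_{i,s,a}\le\Gamma$, both of the following statements hold except with probability $4\theta(\Gamma+2)/\varepsilon^2$.

* Every answer $a$ that $g^i$ does not list has $\phi'_{i,s,a}<\kappa+\varepsilon/2$.
* Each of the first two answers that $g^i$ lists, if present, has $\phi_{i,s,a}>\kappa-\varepsilon/2$.

When (3) also holds, the first statement shows that $a^*$ is listed, and the second shows that nothing else is.

Now take a union bound over $s$ and use $\Pr[U]\ge\delta^2/4$. For uniform $i$ and for $u$ conditioned on $U$, the transcript $T^i(u)$ matches $g^i$ at $u^i$ except with probability $O(K^2/\sqrt W)$.

**Step 3: removing the conditioning.** The total variation distance between the law of $u^i$ given $U$ and its unconditional law is
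$$\frac{\mathbb E\big|\Pr[U\mid u^i]-\Pr[U]\big|}{2\Pr[U]}.$$
By (2), its average over $i$ is $O(1/\sqrt W)$. On $U$, the scores of the $T^i(u)$ average at least $\beta+\delta$. Therefore
$$\mathbb E_i\,\mathrm{err}(g^i)=O(K^2/\sqrt W),\qquad\mathbb E_i\,\mathrm{val}(g^i)\ge\beta+\delta-O(K^2/\sqrt W).$$

Soundness of $\mathcal G$ gives $\mathrm{val}(g^i)\le\beta+\mathrm{err}(g^i)/\gamma$ for every $i$. Thus $\delta=O(K^2/(\gamma\sqrt W))$, which is false when $C_\delta$ is large enough. $\blacksquare$

## Appendix C: Proof of Proposition 2

We use two published results.

**Fact 1** [11]. Every language in NEXP has a polynomial-time randomized verifier that makes nonadaptive queries to a binary table. For an input in the language, some table is always accepted. For any other input, every table is accepted with probability at most $1/2$.

**Fact 2** (PCPs of proximity [18], [19]). Given a Boolean circuit $\Phi$ of size $N$ and $\epsilon>0$, one can construct in time $\mathrm{poly}(N,1/\epsilon)$ a nonadaptive verifier with access to an input of $\Phi$ and to a proof. The proof length and running time are $\mathrm{poly}(N,1/\epsilon)$. The numbers of coins and queries are $\mathrm{poly}(\log N,1/\epsilon)$. Every satisfying input has a proof that is always accepted. If an input and a proof are accepted with probability greater than $1/2$, then the input is within relative Hamming distance $\epsilon$ of a satisfying input.

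Below, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed, uniformly over strategies.

**The long test.** Apply Lemma 1 to the verifier of Fact 1, with $n\le m\le\mathrm{poly}(n)$. Keep only the transcripts in which the verifier accepts $(\omega_e,b_e)$ for every run $e$. For an input in the language, this test is complete by Lemma 1(b).

For any other input, it is $(3\delta,1/10)$-sound. Indeed, if $\mathrm{val}(g)>3\delta$, then the hypothesis of Lemma 1(c) holds. A match makes every run consistent and accepting. So, if also $\mathrm{err}(g)\le1/10$, a good run yields a table accepted with probability at least $1-4/10-1/m>1/2$. This contradicts Fact 1.

Lemma 2 now gives a plain test $\mathcal G_1$ that is complete in the first case and robustly $4\delta$-sound in the second. It has $\mathrm{poly}(n)$ sources and checkers. Its transcripts and answers have at most $N=\mathrm{poly}(n)$ bits. Its transcripts can be recognized and read, and its views computed, in polynomial time.

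**A reader for long transcripts.** Encode answers by a Reed–Solomon code $\mathrm{Enc}$. Its field has as size the least power of two that is at least $2N$, and the answer bits are the coefficients. The relative distance is at least $1/2$.

A *probe* is a triple $(s,j,\zeta)$ consisting of a checker of $\mathcal G_1$, a source of $\mathcal G_1$, and a code position. Using $O(\log n)$ coins, generate a probe whose law is within distance $1/n$ of uniform and in which $\zeta$ is exactly uniform. For a transcript $T$ of $\mathcal G_1$, let $X(T)$ have one block for each outcome of these coins. The block contains
$$\big(\mathrm{Enc}(a_s(T))_\zeta,\;c_j(T)\big).$$
Each block has $O(\log n)$ bits, and $X(T)$ is longer than $T$.

Let $\Phi(X,T)$ check that $T$ is a transcript of $\mathcal G_1$ and that $X=X(T)$. Apply Fact 2 with $\epsilon=1/\log^2n$. Consider tables consisting of $X$, $T$ and a proof. If such a table is accepted with probability greater than $1/2$, then its $X$-part agrees with $X(T')$ on a $1-o(1)$ fraction of the blocks, for some transcript $T'$.

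Our reader reads the block of one probe and, using separate coins, the bits requested by the proximity verifier. Its parameters $r,q,\ell$ are polylogarithmic in $n$.

**The short test.** Apply Lemma 1 to this reader, with $\log^2n\le m\le\mathrm{polylog}\,n$. Call the $D$ resulting sources *inner*, and recall that there are $D^2$ runs. Obtain $\mathcal G_2$ by the following changes.

1. Keep only the transcripts in which the proximity verifier accepts in every run. Run $e$ of a transcript specifies a probe $(s_e,j_e,\zeta_e)$ and a block $(v_e,\hat c_e)$, where $\hat c_e$ is read modulo the prime of $\mathcal G_1$.
2. For each run $e$, add an independent copy of the sources of $\mathcal G_1$. Give the inner sources weight $1/(2D)$ and the added sources weight $1/(2D^2)$. A transcript names all the inner sources and, for each $e$, source $j_e$ of copy $e$, with claim $\hat c_e$.
3. Let the checkers of run $e$ also see all of copy $e$. The claim checkers keep their views.
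4. For each $e$, add a *bridge checker* that reads $(s_e,\zeta_e,v_e)$. The view of its answer $(s,\zeta,v)$ consists of all the inner sources and the view of $s$ in copy $e$.

**Completeness of $\mathcal G_2$.** Suppose that $\mathcal G_1$ is complete, with transcripts $T(x)$. When copy $e$ has value $x$, run $e$ follows Lemma 1(b) for the table consisting of $X(T(x))$, $T(x)$ and a valid proof.

The bridge checker lists $(s,\zeta,v)$ exactly when $(s,\zeta)=(s_e,\zeta_e)$ and $v$ is symbol $\zeta$ of the encoded answer of $s$. The first condition depends only on the inner sources, and the second only on the view of $s$. A transcript then always matches, and its score is 1 if all sources are nonempty.

**Soundness of $\mathcal G_2$.** Suppose that $\mathcal G_1$ is robustly $4\delta$-sound. We show that $\mathcal G_2$ is $(\frac12+4\delta,\gamma)$-sound for $\gamma=1/\log n$.

Let $\mathrm{err}(g)\le\gamma$. If the hypothesis of Lemma 1(c) fails, then $\mathrm{val}(g)\le\frac12+\frac32\delta$. Otherwise, fix a good run $e$ and let $x$ be the value of copy $e$. The claim checkers see only inner sources. Hence $\omega_e$ is independent of $x$, and the run is good for every $x$.

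Outside a set of values $x$ of probability $\sqrt\gamma$, the conditional probability of no match is at most $\sqrt\gamma$. For such $x$, Lemma 1(c) gives a table $\pi_x$ such that, with conditional probability at least $1-4\sqrt\gamma$, a match exists and $b_e=\pi_x[\omega_e]$.

The proximity verifier therefore accepts $\pi_x$ with probability $1-o(1)$. So the blocks of $\pi_x$ agree with those of some $X(T(x))$, apart from an $o(1)$ fraction. Define $T(x)$ arbitrarily for the remaining $x$. With probability $1-o(1)$, a match exists and
$$v_e=\mathrm{Enc}\big(a_{s_e}(T(x))\big)_{\zeta_e},\qquad\hat c_e=c_{j_e}(T(x)).\tag{5}$$

We extract a strategy for $\mathcal G_1$. Given $s$, $\zeta$ and $x$, draw the inner sources conditioned on $(s_e,\zeta_e)=(s,\zeta)$. Let $\hat v_{s,\zeta}(x)$ be the symbol $v$ for which $(s,\zeta,v)$ is most likely to be the only listed bridge answer that begins with $(s,\zeta)$. Use a fixed rule for ties and for conditioning events of probability zero. This symbol depends on $x$ only through the view of $s$. Let checker $s$ list the single answer whose codeword is nearest to $(\hat v_{s,\zeta}(x))_\zeta$.

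The probe is independent of $x$ and within distance $o(1)$ of uniform. By (5) and Markov's inequality,
$$\hat v_{s,\zeta}(x)=\mathrm{Enc}(a_s(T(x)))_\zeta$$
with probability $1-o(1)$ over $x$ and uniform $s,\zeta$. Decoding is correct whenever fewer than a quarter of the symbols are wrong. Hence, with probability $1-o(1)$ over $x$, the extracted strategy has $\mathrm{right}(T(x),x)-\mathrm{wrong}(T(x),x)\ge\delta$.

Robust soundness of $\mathcal G_1$ now gives $\mathbb E\,h(T(x),x)\le5\delta+o(1)$. By (5), the probability that a match exists and $\hat c_e\in x_{j_e}$ is at most $5\delta+o(1)$. At most a $\delta$ fraction of the runs are not good, so
$$\mathrm{val}(g)\le\tfrac12+\tfrac12(6\delta+o(1))\le\tfrac12+4\delta.$$

**The final test.** The test $\mathcal G_2$ has polylogarithmically many checkers. Apply Lemma 2 with a prime $W=\mathrm{polylog}\,n$ that is at least $1/\delta$. The resulting test has the required completeness, soundness, primes and weights. Its number of checkers and its transcript and answer lengths are polylogarithmic. Each transcript can be recognized and read, and each view computed, in time $\mathrm{poly}(n)$. The whole test can therefore be written out in time $2^{\mathrm{polylog}\,n}$. $\blacksquare$

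## Appendix D: Proof of Lemma 3

In slot $t$, let $\hat u_j$ be the set of $c$ such that link $(j,c)$ was ready in slot $t-2$. Let $T=T(\hat u)$ be the transcript given by completeness.

Source links and steady links know $\hat u$, and hence $T$. Answer link $(s,a)$ knows whether it belongs to $B(T)$, because this is the value $g_{s,a}(\hat u)$. So the following rules respect Table I.

* A bursty link transmits exactly when it belongs to $B(T)$ and is in the burst state.
* Among the steady links of $T$ that had rate 0 in slot $t-1$, the first transmits, provided that no link of $B(T)$ was in the warn state in slot $t-1$. All other steady links are silent.

In stationarity, the warn and burst states of link $l$ each have probability at most $\eta_l\le\delta/4$. A source link is therefore ready with probability at least $\delta/2$, and an answer link with probability at least $1-\delta$. For large $n$, all the sets $\hat u_j$ are nonempty with probability at least
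$$1-\mathrm{poly}(n)(1-\delta/2)^{\log^2n}\ge1-\delta.$$

Condition on such a $\hat u$. The score is 1, so every source link in $B(T)$ was ready in slot $t-2$. The links of $B(T)$ then burst independently in slot $t$, with probabilities in $[(1-\delta)\eta_l,\eta_l]$. No burst occurs among them with probability $e^{-3/8}+O(\delta)$. Exactly one occurs with probability $\frac38e^{-3/8}+O(\delta)$.

Independently, the designated steady link exists with probability at least $1-2^{-M}$, and then has rate $M$ with probability $1-\delta$. The expected service is at least
$$M\big(e^{-3/8}+4\cdot\tfrac38e^{-3/8}-O(\delta)\big)=M\big(F(3/8)-O(\delta)\big).\qquad\blacksquare$$

## Appendix E: Proof of Lemma 4

Define
$$u_j=\{c:\chi_{(j,c)}[t-2]=1\},\qquad\xi_l=\xi_l[t-1].$$
Condition on the seed, the arrivals, the steady channels, all channel states up to slot $t-3$, and all the other channel coins of slots $t-2$, $t-1$ and $t$. Then $u$ has the law of the sources of the test, and the $\xi_l$ are independent of $u$ and of each other. It suffices to prove the bound under this conditioning, since we may then take the best of the finitely many strategies that arise.

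**What the links know.** Queue lengths up to slot $t-2$ are fixed. Channel states in slot $t-2$ and queue lengths in slot $t-1$ are functions of $u$. A link with rate $M$ or $4M$ in slot $t$ had rate zero in slot $t-1$, so its own queue length in slot $t$ is also a function of $u$. Table I now gives two conclusions.

* The decision of a steady link of $T$ that has rate $M$ depends only on $u$ and $(\xi_l)_{l\in B(T)}$.
* A bursty link $l$ bursts exactly when it was ready in slot $t-2$ and $\xi_l=1$. In that case, its decision depends only on $u$.

Let $\Omega=\Omega(u)$ be the set of bursty links that were ready in slot $t-2$ and would transmit on bursting.

**The strategy.** Whether answer link $(s,a)$ was ready in slot $t-2$ is fixed by the conditioning. If it was not, put $g_{s,a}=0$. Otherwise, let $g_{s,a}$ be its decision when it bursts and its own queue has evolved with no service in slot $t-2$.

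The only remaining inputs to this decision are the states in slot $t-2$ of the links $(j,c)$ with $j\in V(s,a)$. Each such state is determined by the bit $\mathbf 1\{c\in u_j\}$. Thus $g$ is a strategy, and each $g_{s,a}$ has a circuit of size $Z+O(L)$.

At most one link was served in slot $t-2$. Hence, with at most one exception, answer link $(s,a)$ belongs to $\Omega$ exactly when $g_{s,a}(u)=1$. A source link $(j,c)$ in $\Omega$ has $c\in u_j$. So, for every transcript $T$,
$$\eta(\Omega\cap B(T))\le\frac{h(T,u)}4+\frac{\mathrm{right}(T,u)}8+\delta,\qquad\eta(\Omega\setminus B(T))\ge\frac{\mathrm{wrong}(T,u)}8-\delta.\tag{6}$$

**The service given $u$.** Links whose rate is at most 2 contribute at most $2=2\delta M$ in total. Delete their transmissions, which can only help the other links. Fix $u$, and fix $\xi_l$ for $l\notin\Omega$.

Let $E_0$ be the event that no link of $\Omega$ bursts. It has probability at most $e^{-\eta(\Omega)}$. The probability that $l$ is the only link of $\Omega$ to burst is at most $\eta_le^{-\eta(\Omega)}/(1-\delta)$. A steady link can succeed only on $E_0$, and on $E_0$ the decisions of the steady links are determined.

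If no steady link transmits on $E_0$, the expected service divided by $M$ is at most
$$\frac{4\eta(\Omega)e^{-\eta(\Omega)}}{1-\delta}\le\frac4e+O(\delta)\le F(1/4)+O(\delta).$$

Otherwise, a steady link of some transcript $T$ transmits on $E_0$. It also transmits when the only burst in $\Omega$ lies outside $B(T)$, because it cannot distinguish that event from $E_0$. The expected service divided by $M$ is then at most
$$\frac{\big(1+4\eta(\Omega\cap B(T))\big)e^{-\eta(\Omega)}}{1-\delta}\le F\Big(\frac h4+\frac{\mathrm{right}}8\Big)e^{-\mathrm{wrong}/8}+O(\delta).\tag{7}$$
Here we used (6) and the fact that, on $[0,3/4]$, the function $F$ is increasing, Lipschitz and less than 2.

If $u\notin U_{1/2+5\delta}(g)$, one of the following holds.

* We have $h<\frac12+5\delta$. Then (7) is at most $F(1/4)+O(\delta)$.
* We have $\mathrm{wrong}>\mathrm{right}-\delta$. Put $z=\mathrm{right}/8$. Up to $O(\delta)$, (7) is at most
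$$F(\tfrac14+z)e^{-z}=F(\tfrac14)(1+2z)e^{-2z}\le F(\tfrac14).$$

If $u\in U_{1/2+5\delta}(g)$, then (7) is at most $2+O(\delta)\le F(1/4)+1+O(\delta)$. Averaging over $u$ completes the proof. $\blacksquare$

## Appendix F: Proofs of Theorem 1, Corollary 1 and Theorem 2

Since $\alpha F(3/8)>F(1/4)$, we may choose $\delta$ so that all the $O(\delta)$ terms below are much smaller than this difference. Build the test of Proposition 2 and its network. This takes time $2^{\mathrm{polylog}\,n}$.

**Theorem 1.** For an input in the language, Lemma 3 gives $S^*\ge M(F(3/8)-O(\delta))$. For any other input, robust soundness and Lemma 4 bound the expected service of every policy by $M(F(1/4)+O(\delta))$. Take $S_0$ to be a rational number slightly below the first bound. $\blacksquare$

**Corollary 1.** By the nondeterministic time hierarchy theorem [20], there is a language in $\mathrm{NTIME}(2^{2n})\setminus\mathrm{NTIME}(2^n)$. Its networks have $L\le2^{(\log n)^k}$ links for some constant $k$. With $c=1/(2k)$,
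$$\exp\big(2^{(\log L)^c}\big)\le\exp\big(2^{\sqrt{\log n}}\big)=2^{n^{o(1)}}.\tag{8}$$
Comparing the output of an approximation algorithm with $\alpha S_0$ would decide this language in time $2^{n^{o(1)}}$, a contradiction. (We may decrease $\alpha$ slightly to make it rational.) $\blacksquare$

**Theorem 2.** Take an input in the language, and a vector $\lambda\in\Lambda$ with $\sum_l\lambda_l=S^*$. Some policy of online complexity at most $Z_\alpha(L)$ stabilizes $\alpha\lambda$.

Total service up to any time is at least total arrivals minus the remaining backlog. Hence some slot has expected service at least $\alpha S^*-\delta M$. Lemmas 3 and 4 give a strategy $g$, with circuits of size $Z_\alpha(L)+O(L)$, such that
$$\Pr[U_{1/2+5\delta}(g)]\ge\alpha F(3/8)-F(1/4)-O(\delta)\ge3\delta.$$
For an input outside the language, this probability is at most $\delta$ for every strategy.

Merlin sends one circuit for each pair $(s,a)$, with inputs restricted to $V(s,a)$. Arthur draws $O(\delta^{-2})$ samples of $u$. For each sample he evaluates the circuits and tests membership in $U_{1/2+5\delta}(g)$ by enumerating the transcripts. He accepts if the observed frequency exceeds $2\delta$. This protocol has error at most $1/3$. Its running time is polynomial in $2^{\mathrm{polylog}\,n}$ and the assumed bound on $Z_\alpha(L)$. This proves (i).

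For (ii), use the language and the constant $c$ of Corollary 1. Suppose that $Z_\alpha(L)\le\exp(2^{(\log L)^c})$ for all large $L$. By (8), the protocol runs in time $2^{n^{o(1)}}$.

Under the Impagliazzo–Wigderson hypothesis, the acceptance probability of a Boolean circuit can be estimated within $1/10$ in deterministic polynomial time [21]. Applying this to Arthur's computation puts the language in $\mathrm{NTIME}(2^{n^{o(1)}})$, a contradiction. $\blacksquare$

## Appendix G: Proof of Proposition 1

Write $\lambda\in\Lambda$ as a convex combination of vectors $x(\mathbf f)$. In each slot, use the shared seed to draw $\mathbf f$ independently with these weights. The service process is stationary and ergodic with mean $\lambda$, so it stabilizes $\alpha\lambda$. Once the seed is fixed, each link evaluates one rule $f_l$. This rule has $O(L)$ input bits, which gives $Z_\alpha(L)\le2^{O(L)}$.

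Now suppose that NEXP ⊆ P/poly. The easy witness lemma [22], [23] states that then, for every exponential-time verifier, every accepted input has a witness that is the truth table of a polynomial-size circuit.

The coordinates of $x(\mathbf f)$ are rationals of $\mathrm{poly}(L)$ bits, because the stationary probabilities of all four-slot channel histories have a common denominator of that length. Consider the verifier whose input is a network and a vector $x$, whose witness is the table of $\mathbf f$, and which checks that $x(\mathbf f)=x$. It runs in exponential time.

By the easy witness lemma, each $\mathbf f$ in the convex combination can be replaced by rules with the same rate vector and polynomial-size circuits. Hence $Z_\alpha(L)\le\mathrm{poly}(L)$. $\blacksquare$
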